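# Optimal Probability Bounds from Repulsing Supermartingales

Claude

*Autonomous unpublished manuscript*

## Abstract

A repulsing supermartingale bounds the probability that a probabilistic program ever reaches a given set of configurations, and thereby proves stochastic invariants. The bound of Chatterjee, Novotný and Žikelić requires a uniform drift and bounded differences, and it is not tight. We determine how much such a function can prove.

First, under the original hypotheses, we give the exact worst-case probability in closed form.

Second, we remove both hypotheses for semialgebraic functions on semialgebraic programs with fixed rational branching probabilities. Continuous sampling is allowed if it is bounded and the function, oriented to grow away from the target, is concave in the sampled variable. Only the mean and range of such a sample are used. Consider the worst-case probability of falling from value $m$ to a large fixed level, over all processes with the one-step laws of the function. We prove that it is $0$, $1$, or of one of the forms
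$$e^{-(a+o(1))m^\gamma},\qquad m^{-a+o(1)},\qquad (\ln m)^{-a+o(1)},$$
and that these rates bound the reachability probability of the program. The worst-case probability tends to zero exactly when the triple logarithm of the function is a submartingale at large values.

For rational input, the case and $\gamma$ are computable, and $a$ can be approximated to any precision. The existence of a suitable function within a polynomial template is decidable.

## 1 Introduction

*Stochastic invariants.* A stochastic invariant is an assertion together with an upper bound on the probability that a run violates it. Combined with a ranking supermartingale, it gives a lower bound on the termination probability [7]. The central task is thus to bound the probability of reaching a set $C$ of configurations.

*Repulsing supermartingales.* For this task, [7] introduced repulsing supermartingales (RepSMs). We reverse their sign and speak of a *height* $h$, which is at most $0$ on $C$ and equals $m>0$ initially. Suppose that outside $C$ each step raises $h$ by at least $\varepsilon$ on average and changes it by at most $c$. Theorem 4 of [7] bounds the probability of reaching $C$ by
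$$e^{-\varepsilon m/(c+\varepsilon)^2}\cdot\frac{g^{\lceil m/c\rceil}}{1-g},\qquad g=e^{-\varepsilon^2/(2(c+\varepsilon)^2)}.$$

*Previous results.* This theorem has been improved in three ways.

- *Better exponents.* Wang et al. [17] sharpen the bound by Hoeffding's lemma. A classical inequality of Blackwell [4] gives $\big(\frac{c-\varepsilon}{c+\varepsilon}\big)^{m/c}$, which is attained when $m/c$ is an integer.
- *Complete rules.* Nonnegative RepSMs are complete when arbitrary measurable functions are allowed [16]. The witness is the unknown probability itself, and the algorithms search linear or polynomial templates.
- *Exponential templates.* For affine programs, the best certificate of the form $\exp(\text{affine})$ can be approximated by convex programming [17].

These results do not say which bound follows from a given height when its differences are unbounded or its drift vanishes. Polynomial RepSMs, whose study is proposed in [7], typically have unbounded differences.

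*Motivating example.* Let $C=\{x\le1\}$, and consider a loop over $x>0$ whose body is

  **if prob**$(2/3)$ **then** $x:=2x$ **else** $x:=x/2$ **fi**.

From $x=2^n$, the set $C$ is reached with probability $1/x$. The height $x-1$ has positive drift and unbounded differences. No nonconstant positive polynomial, and no exponential of a nonconstant polynomial, is a supermartingale for large $x$, so those templates prove nothing. If $2/3$ is changed to $1/2$, the drift stays positive, but $C$ is reached almost surely. Hence bounded differences cannot simply be omitted, and we look for the right condition to replace them.

*Our contributions.*

1. *The exact bound.* Under the hypotheses of [7, Theorem 4] we compute the worst-case probability for all $\varepsilon,c,m$ (Theorem 1). Its exponent in $m$ is at least twice that of [7]. It is strictly below Blackwell's bound whenever $m/c$ is not an integer, by a factor of at most $\frac{c+\varepsilon}{c-\varepsilon}$.
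2. *Removing the hypotheses.* Our main result (Theorem 2) concerns semialgebraic programs and heights with rational branching probabilities and the restricted sampling of Definition 1. It replaces drift and bounded differences by one inequality, and it identifies the optimal bound up to a factor $1+o(1)$ in the exponent as $m\to\infty$. The inequality is necessary as well as sufficient.
3. *Computational results.* In the same setting, with rational input, the inequality is decidable, the optimal rate can be approximated, and heights can be synthesized from templates (Theorem 3).

Optimality always refers to the information used. In Theorem 1 this is the triple $(\varepsilon,c,m)$. In Theorem 2 it is the set of one-step laws of the height at large values. The true probability in a particular program may be smaller.

## 2 Preliminaries

### 2.1 Programs and Heights

*Programs.* We use the probabilistic control flow graphs (pCFGs) of [7], with updates allowed on probabilistic branches. A *configuration* consists of a location and a vector of real values. A *step* is the distribution of the next configuration under one resolution of the nondeterminism. A scheduler $\sigma$ chooses steps, possibly at random, based on the history. Terminal configurations are absorbing.

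Fix a measurable set $C$ and a *pure invariant* $I$, that is, a measurable set containing all reachable configurations. A configuration is *live* if it lies in $I\setminus C$ and is not terminal. We write $T^C$ for the time of the first visit to $C$.

*Heights.* A *height* is a measurable real function $h$ on configurations with $h\le0$ on $I\cap C$. Its initial value is $m$, and its value after a step is $h'$. The function $-h$ is an *$\varepsilon$-RepSM with $c$-bounded differences* if every step at a live configuration satisfies $\mathbb E h'\ge h+\varepsilon$ and $|h'-h|\le c$.

All our upper bounds use the following standard principle (cf. [9, 16]).

**Lemma 1.** *Let $K\ge0$, and let $f:\mathbb R\to[0,\infty)$ be measurable with $f\ge1$ on $(-\infty,K]$. Suppose that $\mathbb E f(h')\le f(h)$ for every step at a live configuration with $h>K$. Then $\mathbb P^\sigma(T^C<\infty)\le f(m)$ for every $\sigma$.*

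*Proof.* Stop when the configuration is not live or has $h\le K$. The stopped process $f(h)$ is a nonnegative supermartingale. On a run that reaches $C$, it stops at a value of at least $1$. Apply Fatou's lemma. ∎

### 2.2 Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use three facts.

- **(G1)** First-order formulas over the ordered field $\mathbb R$ define semialgebraic sets. For rational coefficients, quantifiers can be eliminated effectively [3].
- **(G2)** A semialgebraic function $\mathbb R\to[-\infty,\infty]$ is, for large $t$, identically $0$ or $\pm\infty$, or asymptotic to $bt^\gamma$ with $b\ne0$ and $\gamma\in\mathbb Q$ [3].
- **(G3)** Call a set *definable* if it is first-order definable in $(\mathbb R,+,\cdot,\exp)$ with real parameters. This structure is o-minimal [18]. Hence a definable subset of $\mathbb R$ that is unbounded above contains a ray. A definable function of one variable is eventually continuous and monotone. A definable family of nonempty sets has a definable choice function, which can be taken semialgebraic if the family is [8].

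## 3 The Exact Bound for Bounded Differences

Dividing $h$ by $c$, we may assume $c=1$. If $\varepsilon\ge1$, the height never decreases, so let $0<\varepsilon<1$. Put
$$p=\frac{1-\varepsilon}2,\qquad r=\frac{1-\varepsilon}{1+\varepsilon}.$$
Define $V=V_\varepsilon$ by $V(x)=1$ for $x\le0$. For $x=n+\theta$ with $n\in\mathbb N_0$ and $\theta\in(0,1]$, put $\pi=\frac{1-\varepsilon-\theta}{2-\theta}$ and
$$V(x)=r^n\,\frac{1-\varepsilon^2}{1+\varepsilon^2+2\varepsilon\theta}\qquad\text{if }\theta\ge p,\tag{1}$$
$$V(x)=r^{n+1}+(1-r)\Big((2-\theta)\pi^{n+1}+\sum_{j=1}^n r^{n+1-j}\pi^j\Big)\qquad\text{if }\theta\le p.\tag{2}$$
We will see that the two formulas agree at $\theta=p$. Note that $V(n)=r^n$.

**Theorem 1.** *Let $0<\varepsilon<c$, and let $-h$ be an $\varepsilon$-RepSM with $c$-bounded differences and $m>0$. Then every scheduler satisfies*
$$\mathbb P^\sigma(T^C<\infty)\le V_{\varepsilon/c}(m/c).$$
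*For all such $\varepsilon,c,m$, equality holds for a one-variable pCFG with a linear RepSM.*

*Key proof idea.* From an integer height, the worst process moves by $\pm1$. From any other height, it sends one of its two outcomes to an integer. We show that $V$ is convex between consecutive integers, so that each step needs to be checked at only four points.

For $\theta\le p$, induction on $n$ rewrites (2) as
$$V(n+\theta)=r^{n+1}+(1-r)r^n(1-\varepsilon-\theta)b_n,\tag{3}$$
where
$$b_0=1,\qquad(2-\theta)b_{n+1}=1+(1-\varepsilon-\theta)b_n/r.$$
This recurrence is an increasing affine map with positive constant term. Its fixed point is
$$b_\infty=\frac1{1-\varepsilon-\theta+\theta/r}=\frac1{1-\varepsilon+\varepsilon\theta/p}\ge1.$$
Hence $1\le b_n\le b_\infty$, with equality throughout at $\theta=p$.

**Lemma 2.** *$V$ is convex on each interval $[n,n+1]$.*

*Proof.* Formula (1) is convex in $\theta$. For (2), put $s=2-\theta$, so that $\pi=1-(1+\varepsilon)/s$, and put $\nu_j=j(j+1)\pi^{j-1}$. Differentiating in $s$ gives
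$$(\pi^j)''=\frac{1+\varepsilon}{s^3}(\nu_{j-1}-\nu_j),\qquad(s\pi^{n+1})''=\frac{(1+\varepsilon)^2}{s^3}\nu_n.$$
So the second derivative of (2) is a positive multiple of
$$(1+\varepsilon-r)\nu_n+(1-r)\sum_{j=1}^{n-1}r^{n-j}\nu_j\ge0.$$

Now consider the affine function
$$r^{n+1}+(1-r)r^n(1-\varepsilon-\theta)=r^n\Big(1-\frac{2\varepsilon(\varepsilon+\theta)}{1+\varepsilon}\Big).$$
By (3), formula (2) lies above it for $\theta\le p$. Formula (1) equals $r^n\big(1-\frac{2\varepsilon(\varepsilon+\theta)}{1+\varepsilon^2+2\varepsilon\theta}\big)$, so it lies above it for $\theta\ge p$. Both touch it at $\theta=p$. Thus the two pieces join to a convex function on $(n,n+1]$.

Finally, $(1-\varepsilon-\theta)b_n\le1$ gives $V(n+)\le r^n=V(n)$, so convexity extends to the left endpoint. ∎

*Proof of Theorem 1.* Let $c=1$ and $x=n+\theta>0$. We construct a decreasing affine function $A$ with $A(x+\varepsilon)=V(x)$ and $A\ge V$ at the four points $x-1,n,n+1,x+1$. By Lemma 2, $A\ge V$ on $[x-1,x+1]$. Every step from height $x$ then satisfies $\mathbb E V(h')\le A(\mathbb Eh')\le V(x)$, and Lemma 1 gives the bound.

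*Case $\theta\ge p$.* Take
$$A(z)=r^n\Big(1-\frac{2\varepsilon(z-n)}{1+\varepsilon^2+2\varepsilon\theta}\Big).$$
Substitution gives $A(x+\varepsilon)=V(x)$, $A(n)=V(n)$ and $A(x+1)=rV(x)=V(x+1)$. Since $\theta\ge p$, we have $A(n+1)\ge r^{n+1}$. If $n\ge1$, then $A(x-1)=V(x)/r=V(x-1)$. If $n=0$, then $A(x-1)\ge A(0)=1$.

*Case $\theta<p$.* Take $A(z)=r^{n+1}+(1-r)r^nb_n(n+1-z)$. Then $A(x+\varepsilon)=V(x)$ and $A(n+1)=V(n+1)$. Also $A(n)\ge V(n)$, because $b_n\ge1$. If $n\ge1$, the recurrence gives $A(x-1)=V(x-1)$. If $n=0$, then $A(x-1)\ge A(0)=1$. Lastly, $b_n,b_{n+1}\le b_\infty$ gives
$$A(x+1)-V(x+1)=(1-r)r^{n+1}\big(1-\theta b_n/r-(1-\varepsilon-\theta)b_{n+1}\big)\ge0.$$

*Equality.* Let $h=x$, $C=\{x\le0\}$ and $m=n+\theta$. At a location *on*, subtract $1$ from $x$ with probability $p$, and otherwise add $1$. From an integer $j\ge0$, this walk reaches $C$ with probability $r^j$. This settles $\theta=1$.

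For $p\le\theta<1$, start at a location *off*. With probability $\frac{1-\varepsilon}{1+\theta}$, subtract $\theta$ and go to *on*. Otherwise add $1$ and stay. Summing a geometric series, $C$ is reached with probability $r^n\frac{1-\varepsilon}{1+\theta-r(\varepsilon+\theta)}$, which equals (1).

For $\theta<p$, use locations $\mathit{off}_n,\dots,\mathit{off}_0$ and start at $\mathit{off}_n$. At $\mathit{off}_j$ with $j\ge1$, subtract $1$ and go to $\mathit{off}_{j-1}$ with probability $\pi$. At $\mathit{off}_0$, subtract $\theta$ with probability $1-\varepsilon-\theta$, which enters $C$. In both cases, the other branch adds $1-\theta$ and goes to *on*. The reachability probabilities satisfy
$$v_0=r+(1-r)(1-\varepsilon-\theta),\qquad v_j=\pi v_{j-1}+(1-\pi)r^{j+1},$$
and the solution is (2).

Every step in these programs has drift exactly $\varepsilon$ and differences at most $1$. ∎

**Remark 1.** Blackwell's inequality gives $V(z)\le r^z$ for all $z$. For non-integer $x>0$, the first step of the extremal program has an outcome inside $(x-1,x+1)$. Strict convexity then gives $V(x)\le\mathbb E r^{h'}<r^x$. On the other side, (1) and (2) give $V(x)\ge r^{\lceil x\rceil}$. The exponent $\ln(1/r)$ is at least $2\varepsilon$, while the exponent in [7] is $(\varepsilon+\varepsilon^2/2)/(1+\varepsilon)^2<\varepsilon$.

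## 4 Repulsion without Bounded Differences

We now make no assumption on the drift or the differences of $h$.

**Definition 1 (Tame heights).** A height $h$ is *tame* if the following conditions hold.

1. The guards, the updates, the sets of nondeterministic choices, $I$, $C$ and $h$ are semialgebraic.
2. All branching probabilities are rational constants. Sampling from a finite distribution with rational weights counts as branching.
3. Every other instruction $x_j:=\mathbf{sample}(d)$ is specified by a rational interval $[\alpha,\beta]$ containing the support of $d$ and by a rational mean in $(\alpha,\beta)$. At the target location, $h$ is concave in $x_j$ on $[\alpha,\beta]$.

This includes linear heights on affine programs with rational data and bounded sampling. It also includes all polynomial heights on polynomial programs with finite rational probabilistic choice. As in [7], a distribution in item 3 is known only through its mean and range.

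*Endpoint replacement.* Replace each distribution in item 3 by the distribution on $\{\alpha,\beta\}$ with the same mean. By concavity, $h'$ lies above the chord between its two endpoint values. Hence $h'$ is at least the smaller of these values. Moreover, the replacement can only increase $\mathbb E f(h')$ if $f$ is nonincreasing and convex on a ray that contains both values.

By repeating branches, we may now assume that every step has $k\ge2$ equally likely branches. We write $\operatorname{avg}$ for the average over $i=1,\dots,k$.

**Definition 2 (Moves and ruin).** A *move at level $t$* is a tuple $(t;t_1,\dots,t_k)$ such that some live configuration of height $t$ has a step whose branches lead to the heights $t_1,\dots,t_k$.

In the *height game*, a player at level $t$ chooses any move at that level and goes to a uniformly random $t_i$. Play stops if there is no move. We write $W_K(m)$ for the supremum, over all strategies starting at $m$, of the probability of reaching a level at most $K$.

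The set of moves is semialgebraic by (G1). The value $W_K(m)$ is the least bound that is valid for all processes with these one-step laws. Lemma 1 also applies to the game, with the same proof.

A *scale* is one of the functions $t^\gamma$ (with $\gamma\in\mathbb Q_{>0}$), $\ln t$ and $\ln\ln t$. We also put $U(t)=\ln\ln\ln t$. All these functions are extended as constants below $t=16$, so they are positive and nondecreasing.

**Definition 3 (Repulsive heights).** A tame height is *repulsive* if every move at a sufficiently large level satisfies
$$\operatorname{avg}U(t_i)\ge U(t).\tag{4}$$

**Theorem 2.** *Let $h$ be tame. There is $K_0\ge0$ such that exactly one of the following cases holds, the same one for all $K\ge K_0$.*

| Case | Behaviour of $W_K$ | Scale $\psi$ |
|---|---|---|
| (Zero) | $W_K(m)=0$ for all $m>K$ | |
| (Exp) | $-\ln W_K(m)\sim a\,m^\gamma$ | $t^\gamma$ |
| (Pow) | $-\ln W_K(m)\sim a\ln m$ | $\ln t$ |
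| (Log) | $-\ln W_K(m)\sim a\ln\ln m$ | $\ln\ln t$ |
| (One) | $W_K(m)=1$ for all $m$ | |

*Here $m\to\infty$, and $a\in(0,\infty)$ and $\gamma\in\mathbb Q_{>0}$ do not depend on $K$. Moreover:*

1. *Case (One) holds if and only if $h$ is not repulsive.*
2. *In case (Zero), the program reaches $C$ with probability $0$ whenever $m>K_0$.*
3. *In cases (Exp), (Pow) and (Log), for every $\lambda\in(0,a)$ there is $K_\lambda$ such that, for every scheduler and every initial configuration for which $I$ is a pure invariant,*
$$\mathbb P^\sigma(T^C<\infty)\le\exp\big(-\lambda(\psi(m)-\psi(K_\lambda))\big).\tag{5}$$

The lower bounds on $W_K$ limit every positive, nonincreasing transform of $h$, whatever its form.

**Corollary 1.** *Let $h$ be tame, and let $f:\mathbb R\to(0,\infty)$ be nonincreasing. Suppose that $\operatorname{avg}f(t_i)\le f(t)$ for all moves at large levels. If $f(m)\to0$, then $h$ is repulsive. In cases (Exp), (Pow) and (Log), we have $f(m)\ge e^{-(a+o(1))\psi(m)}$.*

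*Proof.* For large $K$, Lemma 1 applied to $f/f(K)$ gives $f(m)\ge f(K)W_K(m)$. ∎

**Example 1.** Take $h=x$ and treat each loop body below as one step. The game is then the loop itself. The sign $\pm$ is chosen by a fair coin.

| Loop body | $W_K(m)$ for large $K$ |
|---|---|
| $x:=x+1\pm x^{1/4}$ | $\exp(-(4+o(1))\sqrt m)$ |
| $x:=x+1\pm\sqrt x$ | $m^{-1+o(1)}$ |
| $x:=2x$ with probability $2/3$, else $x:=x/2$ | $m^{-1+o(1)}$ |
| $x:=x^2$ with probability $2/3$, else $x:=\sqrt x$ | $(\ln m)^{-1+o(1)}$ |
| $x:=2x$ with probability $1/2$, else $x:=x/2$ | $1$ |

The last three rows are simple random walks in a suitable scale. The first two follow from Lemma 5 below by a second-order Taylor expansion. All five loops have positive drift and unbounded differences.

## 5 Proof of the Classification

*Key proof idea.* In each scale, a move has a largest exponent $\lambda$ for which $e^{-\lambda\psi}$ does not increase on average. If the worst such exponent has a finite positive limit, that limit is the rate. The main difficulty is to show that one of our scales always works, even though the player has a continuum of moves at every level. For this we use the fact that, in logarithmic coordinates, the moves lie within bounded distance of finitely many polyhedral cones.

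Call a move *descending* if $\min_it_i<t$. Let $u(t)$ be the infimum of $\min_it_i$ over all moves at level $t$, with $\inf\emptyset=\infty$. The function $u$ is semialgebraic. Constants in $O(\cdot)$ and $\asymp$ may depend on the program and the height.

### 5.1 Exponents

For $v\in\mathbb R^k$, put
$$\mu(v)=\operatorname{avg}v_i,\qquad D(v)=\max(0,-\min_iv_i),\qquad\Lambda(v)=\sup\{\lambda\ge0:\operatorname{avg}e^{-\lambda v_i}\le1\}.$$
The number $\Lambda(v)$ is the adjustment coefficient of ruin theory. By convexity, the admissible $\lambda$ form a closed interval containing $0$. We have $\Lambda(sv)=\Lambda(v)/s$ for $s>0$, and $\Lambda(v)=\infty$ when $D(v)=0$. We will often use
$$-D(v)\le v_i\le k\mu(v)+(k-1)D(v).\tag{6}$$

**Lemma 3.** *Let $D(v)>0$, and put $Q(v)=\min(\mu(v)_+,D(v))/D(v)^2$. Then*
$$\Lambda(v)\le\frac{\ln k}{D(v)}\qquad\text{and}\qquad\frac{Q(v)}{4k^2}\le\Lambda(v)\le2kQ(v).$$

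*Proof.* Rescale so that $D(v)=1$. Let $\lambda>0$ be admissible. Then $e^\lambda\le k$. Use $e^{-z}\ge1-z$ in every coordinate, and keep the quadratic term in a coordinate equal to $-1$. This gives $1\ge1-\lambda\mu(v)+\lambda^2/(2k)$, so $\lambda\le2k\mu(v)$. Both upper bounds follow.

For the lower bound, assume $\mu(v)>0$ and put $v_i'=\min(v_i,2k)$. Then $\mu(v')\ge\min(\mu(v),1)=Q(v)$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, every $\lambda\in[0,1]$ satisfies
$$\operatorname{avg}e^{-\lambda v_i}\le1-\lambda Q(v)+4k^2\lambda^2.$$
Take $\lambda=Q(v)/(4k^2)$. ∎

For a scale $\psi$, let $\lambda_\psi(t)$ be the infimum of $\Lambda\big((\psi(t_i)-\psi(t))_i\big)$ over all moves at level $t$. This function is definable. By (G3), the limit
$$a_\psi=\lim_{t\to\infty}\lambda_\psi(t)\in[0,\infty]$$
exists.

### 5.2 From Exponents to Probabilities

**Lemma 4.** *Let $E$ be a definable set of descending moves whose levels are unbounded above. There are $K_E$ and a choice of one move of $E$ at each level $t\ge K_E$ such that the resulting Markov chain has the following properties for all $K'\ge K\ge K_E$.*

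1. *From levels in $(K,K']$, it reaches a level at most $K$ with probability bounded away from $0$.*
2. *Almost surely, it reaches a level at most $K$ or tends to $\infty$.*

*Proof.* By (G3), we can choose the moves continuously on a ray $[K_E,\infty)$. On $[K,K']$, the positive function $t-\min_it_i$ has a positive minimum $s$. Taking the lowest branch $N=\lceil(K'-K)/s\rceil$ times proves item 1, with probability at least $k^{-N}$. Consequently, a run that stays above $K$ almost surely visits each interval $(K,K']$ only finitely often. This proves item 2. ∎

**Lemma 5.** *Suppose that $u(t)\to\infty$ and that $a=a_\psi\in(0,\infty)$. Then $-\ln W_K(m)\sim a\psi(m)$ for all large $K$, and item 3 of Theorem 2 holds.*

*Proof.* *Upper bound.* Let $0<\lambda<a$. For large $K'$, we have $\lambda_\psi(t)\ge\lambda$ whenever $t>K'$. Thus $f(t)=e^{-\lambda(\psi(t)-\psi(K'))}$ satisfies Lemma 1 in the game, and $W_K(m)\le W_{K'}(m)\le f(m)$ for $K\le K'$.

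The function $f$ is nonincreasing and convex on some ray. Since $u(t)\to\infty$, we can take $K'$ so large that all moves above $K'$ land in this ray. By endpoint replacement, Lemma 1 then applies to the original program and gives (5).

*Lower bound.* Since $a<\infty$, there are descending moves at all large levels. Apply Lemma 4 to the set of all descending moves, and let $K_0\ge0$ be at least the resulting threshold. Fix $K\ge K_0$ and $\lambda>a$.

Apply Lemma 4 again, now to the set $E$ of moves whose increments in the scale $\psi$ have $\Lambda<\lambda$. Choose $K'\ge\max(K,K_E)$ with $\lambda_\psi\ge a/2$ above $K'$. Run this second chain from $m>K'$ until the first time $\tau$ at which its level is at most $K'$.

Along the stopped chain, $e^{-\lambda\psi}$ is a bounded submartingale. It tends to $0$ almost surely on $\{\tau=\infty\}$. By Lemma 3, one step lowers $\psi$ by at most $B=2\ln k/a$. Bounded convergence gives
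$$e^{-\lambda\psi(m)}\le\mathbb P(\tau<\infty)\,e^{-\lambda(\psi(K')-B)}.$$
At time $\tau$, switch to the first chain. It reaches a level at most $K$ with probability bounded away from $0$. So $W_K(m)\ge b\,e^{-\lambda\psi(m)}$ for some $b>0$ independent of $m$. Finally, let $\lambda\to a$ in both bounds. ∎

**Lemma 6.** *If $h$ is not repulsive, then $W_K\equiv1$ for all large $K$.*

*Proof.* The moves that violate (4) are descending and have unbounded levels, so Lemma 4 applies to them. Along the resulting chain, stopped at levels at most $K$, the function $U$ is a nonnegative supermartingale. It converges almost surely to a finite limit. Hence the chain does not tend to $\infty$, and it reaches a level at most $K$ almost surely. ∎

### 5.3 The Geometry of Repulsive Heights

Let $\operatorname{Log}$ denote the coordinatewise logarithm. Logarithmic limits of semialgebraic sets are known to be polyhedral [2]. We need an effective version with bounded error, and we include a proof. Two sets are *close* if each lies within a bounded distance of the other. Two empty sets count as close.

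**Lemma 7.** *Let $X_\xi\subseteq(0,\infty)^n$ be a semialgebraic family with parameter $\xi$. There are finitely many closed rational polyhedral cones $T_j$ and semialgebraic sets $\Xi_j$ such that, for every $\xi$, the set $\operatorname{Log}X_\xi$ is close to $\bigcup_{j:\,\xi\in\Xi_j}T_j$. For rational input, these objects are computable.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial.

Describe $X_\xi$ by sign conditions on polynomials in $x$ whose coefficients depend on $\xi$. Let $A$ be the finite set of nonzero differences of their exponent vectors. Let $R>1$ be a semialgebraic function of $\xi$ that exceeds the sum of the absolute values of all coefficients, divided by the least nonzero one.

For each $\omega\in\{\pm1\}^A$, consider
$$Z_\omega=\{x:\ x^{\omega_ee}>R\text{ for all }e\in A\}.$$
On $Z_\omega$ the monomials have a fixed order, and each nonzero polynomial has the sign of its largest term. So $Z_\omega$ is either contained in $X_\xi$ or disjoint from it.

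If $Z_\omega$ is nonempty, then $\operatorname{Log}Z_\omega$ lies in the cone $\{y:\omega_e\langle e,y\rangle\ge0\text{ for all }e\in A\}$ and contains a translate of it. The two sets are therefore close. We include this cone under the first-order condition $\emptyset\ne Z_\omega\subseteq X_\xi$.

The rest of $X_\xi$ is the union of the sets $\{x\in X_\xi:1/R\le x^e\le R\}$ for $e\in A$. For each of them, delete a coordinate $j$ with $e_j\ne0$ and apply the induction hypothesis to the projection. The deleted coordinate of $\operatorname{Log}x$ is determined by the others up to a bounded error. It therefore suffices to lift the resulting cones to the hyperplane $\langle e,y\rangle=0$. ∎

Apply Lemma 7 to the set of points $(t,t_1/t,\dots,t_k/t)$ given by moves with $t\ge1$ and all $t_i>0$. Let $T$ be the union of the resulting cones, and put
$$\Omega=\{w\in\mathbb R^k:(1,w)\in T\}.$$
The set $\Omega$ is closed and semialgebraic. We consider three conditions.

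- **(A)** $u(t)\to\infty$.
- **(B)** Every $w\in\Omega$ with $\min_iw_i<0$ satisfies $\prod_i(1+w_i)>1$.
- **(C)** For every $M>1$ there is $\kappa>0$ such that every descending move at a sufficiently large level, with all $t_i/t\in[1/M,M]$, satisfies
$$\prod_i(t_i/t)\ge1+\kappa\,(1-\min_it_i/t)^2.$$

Assume (A). By (G2), there is $\rho\in(0,1)$ with $u(t)\ge t^\rho$ for large $t$. For a move at a large level, write
$$L=\ln t,\qquad d_i=\ln t_i-\ln t,\qquad y_i=\ln\ln t_i-\ln\ln t=\ln(1+d_i/L).$$
Then $y_i\ge\ln\rho$. The closeness of $T$ to the set of points $(L,d)$ has two consequences.

- **(F1)** For each $w\in\Omega$ there are moves with $t\to\infty$ and $d/L=w+O(1/L)$. To see this, approximate the points $(N,Nw)\in T$ as $N\to\infty$. In particular, $1+w_i\ge\rho$.
- **(F2)** For every sequence of moves with $t\to\infty$, there is a sequence $w\in\Omega$ with $y_i=\ln(1+w_i)+o(1)$. Indeed, normalizing a point of $T$ near $(L,d)$ gives $1+w_i=(\ln t_i+O(1))/(L+O(1))$, and $\ln t_i\to\infty$.

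Condition (C) also has a sequential form.

- **(C′)** No sequence of descending moves has $t\to\infty$, bounded $D(d)$, and $\mu(d)_+=o(D(d)^2)$.

To derive (C′), note that in such a sequence all $d_i$ are bounded by (6). Moreover, $\prod_i(t_i/t)=e^{k\mu(d)}$ and $1-\min_it_i/t\asymp D(d)$. This contradicts (C).

**Lemma 8.** *A repulsive height satisfies (A), (B) and (C).*

*Proof.* Suppose that (A) fails. Then $u(t)<b$ for some constant $b$ and all large $t$. Choose semialgebraically a move with $\min_it_i<b$ at each large level. By (G2), all $t_i\le t^N$ for some $N$ and all large $t$. Since $U(t^N)=U(t)+o(1)$, we obtain $\operatorname{avg}U(t_i)\le\frac{k-1}kU(t)+O(1)$. This contradicts (4).

Suppose that (B) fails at $w$. Put $y_i^*=\ln(1+w_i)$, so that $y^*\ne0$ and $\mu(y^*)\le0$. By (F1) there are moves with $t\to\infty$ and $y=y^*+O(1/L)$. With $Y=\ln L$, they satisfy
$$\operatorname{avg}U(t_i)-U(t)=\operatorname{avg}\ln\Big(1+\frac{y_i}Y\Big)\le O\Big(\frac1{LY}\Big)-\frac{\operatorname{avg}(y_i^*)^2+o(1)}{2Y^2}.$$
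The right-hand side is eventually negative, which contradicts (4).

Suppose that (C) fails for $M$. Let $\varphi(t)$ be the infimum of
$$\frac{\big(\prod_i(t_i/t)-1\big)_+}{(1-\min_it_i/t)^2}$$
over the descending moves at level $t$ with all ratios in $[1/M,M]$. This function is semialgebraic and has lower limit $0$. By (G2), $\varphi(t)<t^{-\nu}$ for some $\nu>0$ and all large $t$. So there are descending moves at all large levels with $|d_i|\le\ln M$ and $k\mu(d)\le t^{-\nu}D(d)^2$.

Let $G(z)=\ln\ln z$, so that $U(t)=G(L)$. For large $L$, we have $G''\le-G'(L)/(2L)$ on $[L-\ln M,L+\ln M]$. Taylor's formula and $\operatorname{avg}d_i^2\ge D(d)^2/k$ give
$$\operatorname{avg}U(t_i)-U(t)\le\frac{G'(L)D(d)^2}k\Big(t^{-\nu}-\frac1{4\ln t}\Big)<0$$
for large $t$. Again (4) fails. ∎

### 5.4 Finding the Scale

Condition (C) controls moves that lower the height by a bounded factor. Condition (B) controls moves that replace it by a fixed power. The next lemma shows that together they also control all moves in between.

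**Lemma 9.** *Assume (A), (B) and (C). Every sequence of moves with $t\to\infty$ and $D(y)\to0$ has $\Lambda(y)\to\infty$.*

*Proof.* Otherwise, pass to a subsequence on which $\Lambda(y)$ is bounded. Then $D(y)>0$, and Lemma 3 gives $\mu(y)_+=O(D(y)^2)$. By (6), $|y_i|=O(D(y))$. Since $d_i=L(e^{y_i}-1)$, we obtain
$$D(d)\sim L\,D(y)=o(L),\qquad|d_i|=O(D(d)),\qquad\mu(d)_+=O(D(d)^2/L).$$
By (C′), $D(d)$ has no bounded subsequence. Hence $D(d)\to\infty$.

Pass to a further subsequence on which $d/D(d)$ converges to some $v$, and on which $(L,d)$ stays within bounded distance of a single cone $T_0$ of $T$. Then $\min_iv_i=-1$ and $\mu(v)\le0$.

Dividing $(L,d)$ by $L$ shows that $(1,0)\in T_0$. The projection of $T_0$ to its last $k$ coordinates is a polyhedral cone, so it is closed. Dividing $d$ by $D(d)$ shows that this projection contains $v$. Thus $(N_0,v)\in T_0$ for some $N_0$. Adding multiples of $(1,0)$, we get $v/N\in\Omega$ for all large $N$.

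The inequality of arithmetic and geometric means now gives
$$\prod_i(1+v_i/N)\le(1+\mu(v)/N)^k\le1,$$
which contradicts (B). ∎

**Lemma 10.** *Assume (A), (B) and (C), and that $u(t)<t$ for all large $t$. Then $0<a_\psi<\infty$ for some scale $\psi$.*

*Proof.* By (G2), the limit $b=\lim u(t)/t\in[0,1]$ exists.

*Case $b=0$.* We take $\psi=\ln\ln$. By (G2), there is $\rho'<1$ with $u(t)<t^{\rho'}$ for large $t$. So every large level has a move with $D(y)\ge\ln(1/\rho')$, and Lemma 3 gives $a_\psi<\infty$.

Suppose that $a_\psi=0$, and take moves with $t\to\infty$ and $\Lambda(y)\to0$. We have $D(y)\le\ln(1/\rho)$, and Lemma 9 shows that $D(y)$ is bounded away from $0$. Lemma 3 then gives $\mu(y)_+\to0$, so $y$ is bounded by (6). A limit point $y^*$ has $\min_iy_i^*<0$ and $\mu(y^*)\le0$. By (F2) and the closedness of $\Omega$, we have $y_i^*=\ln(1+w_i)$ for some $w\in\Omega$. This contradicts (B).

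*Case $b>0$.* Now $D(d)$ is bounded over all moves at large levels. If $a_{\ln}=0$, Lemma 3 gives descending moves with $t\to\infty$ and $\mu(d)_+=o(D(d)^2)$, contrary to (C′). Hence $a_{\ln}>0$. If $b<1$, then Lemma 3 also gives $a_{\ln}<\infty$, and we take $\psi=\ln$.

It remains to treat $b=1$. Put $z_i=t_i/t-1$, and let $q(t)$ be the infimum of $Q(z)$ over the descending moves at level $t$. For large $t$, this is a finite semialgebraic function. Put $s_0(z)=\ln(1+z)$ and $s_\gamma(z)=((1+z)^\gamma-1)/\gamma$ for $\gamma>0$, applied coordinatewise. We claim that, for each fixed $\gamma\ge0$,
$$1+\Lambda(s_\gamma(z))\asymp1+Q(z)\tag{7}$$
uniformly over descending moves at large levels.

Write $D=D(z)$, which tends to $0$ uniformly because $b=1$. The function $s_\gamma$ is increasing, and $s_\gamma(z)=z+O(z^2)$ near $0$. Hence $D(s_\gamma(z))\in[D/2,2D]$. There are two possibilities.

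- If all $z_i\le8kD$, then $\mu(s_\gamma(z))=\mu(z)+O(D^2)$.
- Otherwise both means are at least $D$, because $s_\gamma(8kD)\ge4kD$.

In both cases,
$$\min(\mu(s_\gamma(z))_+,D)=\min(\mu(z)_+,D)+O(D^2).$$
Dividing by $D^2$ and applying Lemma 3 proves (7).

We have $d=s_0(z)$ and $t_i^\gamma-t^\gamma=\gamma t^\gamma s_\gamma(z_i)$. Taking infima in (7) therefore gives
$$1+\lambda_{\ln}(t)\asymp1+q(t)\asymp1+\gamma t^\gamma\lambda_{t^\gamma}(t)\qquad(\gamma>0).$$
If $q$ is bounded for large $t$, then $a_{\ln}<\infty$, and we take $\psi=\ln$. Otherwise (G2) gives $q(t)\asymp t^\gamma$ for a rational $\gamma>0$. Then $\lambda_{t^\gamma}(t)\asymp1$, and we take $\psi=t^\gamma$. ∎

*Proof of Theorem 2.* If $h$ is not repulsive, Lemma 6 gives case (One). If $h$ is repulsive, Lemma 8 gives (A), (B) and (C), and there are two possibilities.

If $u(t)\ge t$ for all large $t$, then above some $K_0$ the height never decreases, either in the game or in the program. This is case (Zero), and item 2 follows.

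Otherwise $u(t)<t$ for all large $t$. Lemmas 10 and 5 then give one of the cases (Exp), (Pow) and (Log), together with item 3. The five cases are mutually exclusive, so item 1 follows. ∎

The last two paragraphs use only (A), (B) and (C). Together with Lemmas 6 and 8, this proves the following criterion, which involves no logarithms.

**Corollary 2.** *A tame height is repulsive if and only if (A), (B) and (C) hold.*

## 6 Applications

### 6.1 Probabilistic Termination

Let $C$ be the set of configurations that violate an assertion. Theorem 1, and Theorem 2 for a repulsive height, turn this assertion into a stochastic invariant with the stated probability bound $p^*$. Suppose that the program is affine and that the assertion is a linear predicate map supporting a linear ranking supermartingale for termination. Then the program terminates with probability at least $1-p^*$, by [7, Theorem 2].

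### 6.2 Refuting Almost-Sure Termination

Theorem 6 of [7] refutes almost-sure reachability using a RepSM with bounded differences. For tame heights, condition (4) can take the place of bounded differences.

**Corollary 3.** *Let $h$ be tame and repulsive, with $m>0$. Suppose that $\mathbb Eh'\ge h+\varepsilon$ for some $\varepsilon>0$ and all steps at live configurations. Then $\mathbb P^\sigma(T^C<\infty)<1$ for every $\sigma$.*

*Proof.* By Theorem 2 there is $K$ such that, from any reachable configuration of height above $K$, the set $C$ is reached with probability at most $1/2$. Each step raises the height by at least $\varepsilon$ with positive probability. So, with positive probability, the run terminates or climbs above $K$ while its height stays positive, and hence without visiting $C$. ∎

## 7 Computational Results

In this section, all input is given by formulas with rational coefficients. A *template* is a semialgebraic family $h_\xi$ of functions, such as all polynomials of a given degree at each location.

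**Theorem 3.**

1. *Given a tame height, one can compute its case in Theorem 2 and the exponent $\gamma$, and approximate $a$ to any precision. In cases (Exp) and (Pow), one can also compute a valid $K_\lambda$ for every rational $\lambda\in(0,a)$.*
2. *Given a template, the set of $\xi$ for which $h_\xi$ is a tame repulsive height is semialgebraic and computable. In particular, it is decidable whether some such $h_\xi$ tends to $\infty$ along a given semialgebraic curve of initial configurations.*

*Proof.* By Lemma 7, conditions (A), (B) and (C) are first-order formulas over the real field, uniformly in $\xi$. So are the conditions for being a height, for concavity, and for divergence along a curve. Corollary 2 and (G1) give item 2 and decide case (One).

The other cases are distinguished by first-order properties of $u$ and $q$, as in Lemma 10. We find $\gamma$ by testing $q(t)\asymp t^\gamma$ for each positive rational in turn.

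To approximate $a$, it suffices to give, for rationals $0<\lambda<\lambda'$, a decidable sentence whose truth implies $a\ge\lambda$ and whose falsity implies $a\le\lambda'$. Running such tests along a grid locates $a$.

*Case (Pow).* Test whether all moves at large levels satisfy $\operatorname{avg}(t_i/t)^{-\lambda}\le1$.

*Case (Exp).* Put $v_i=t_i^\gamma-t^\gamma$ and $B=k/\lambda'$. Choose an integer $N\ge1$ with $(N+1)\lambda\le\lambda'(N-\lambda B)$, and put $g(z)=(1+\lambda z/N)^{-N}$. Test whether all moves at large levels satisfy $v_i\ge-B$ for all $i$ and $\operatorname{avg}g(v_i)\le1$.

On $[-B,\infty)$ we have $g(z)\ge e^{-\lambda z}$, so truth implies $a\ge\lambda$. On the same ray,
$$-\frac{g''(z)}{g'(z)}=\frac{(N+1)\lambda}{N+\lambda z}\le\lambda'.$$
Hence $g(z)$ is an increasing concave function of $e^{-\lambda'z}$. By Lemma 3 and Jensen's inequality, every move with $\Lambda(v)\ge\lambda'$ passes the test. So falsity implies $a\le\lambda'$.

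*Case (Log).* Test whether $\operatorname{avg}(1+w_i)^{-\lambda}\le1$ for all $w\in\Omega$. If this is false, (F1) gives $a\le\lambda$.

Suppose that it is true, and that $a<\lambda''<\lambda$. Take moves with $t\to\infty$ and $\Lambda(y)<\lambda''$. By Lemma 9, $D(y)$ is bounded away from $0$. Since $y_i\ge\ln\rho$, we may assume that $e^{-\lambda y_i}\to X_i\in[0,\infty)$. Then some $X_i$ exceeds $1$, and $\operatorname{avg}X_i\le1$ by (F2). With $\vartheta=\lambda''/\lambda$, we also have $\operatorname{avg}X_i^\vartheta\ge1$. This is impossible, because $X^\vartheta\le1+\vartheta(X-1)$ with equality only at $X=1$. So $a\ge\lambda$.

Finally, let $\lambda<a$ in case (Pow) or (Exp). The test succeeds, in case (Exp) once $\lambda'$ is close enough to $\lambda$. Quantifier elimination finds a level above which the tested inequalities hold. We enlarge it to meet the convexity requirement in Lemma 5, which is also a first-order condition. The result is a valid $K_\lambda$. ∎

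We claim no polynomial running time for these procedures, and we do not compute $K_\lambda$ in case (Log).

## 8 Related Work

*Probabilistic programs.* The closest works are [7, 16, 17]. Our certificates are nonnegative RepSMs in the sense of [16]. What is new is that we identify the best transform of a given height and prove a matching lower bound. The exponential certificates of [17] use the actual sampling distributions, so they can beat bounds that use only a mean and a range. They do not capture the power and logarithmic rates above.

Stochastic invariants also underlie complete or approximately complete rules for quantitative termination [6, 13] and for $\omega$-regular properties [1]. Those results concern the existence of certificates in unrestricted function classes or in full arithmetic. Ours concern a decidable class.

*Gambling and ruin.* Theorem 1 completes Blackwell's inequality [4] at non-integer levels, under the uniform drift condition of [7]. Its proof follows the verification method of Dubins and Savage [9]. Kato [10] gives tight finite-horizon bounds for martingales with bounded jumps. The use of the adjustment coefficient goes back to Lundberg and Cramér. Busseti, Ryu and Boyd [5] use negative powers of wealth to bound drawdowns in multiplicative gambling.

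*Markov chains on a half-line.* Recurrence criteria in terms of increment moments go back to Lamperti [12]. Iterated logarithms are standard Lyapunov functions in that theory, and Lemma 6 is the usual Foster-type argument [15]. For individual chains with asymptotically zero drift, finer estimates are known under moment and regularity assumptions [11, 14]. Theorem 2 treats a controlled process with arbitrary semialgebraic jumps. It proves that the list of rates is exhaustive and that the single function $U$ decides transience. To our knowledge, this classification and its decidability are new.

## 9 Conclusion and Future Work

We determined the exact bound that follows from the drift, difference bound and initial value of a RepSM. For tame heights, we replaced the drift and difference hypotheses by a necessary and sufficient, decidable condition, and we found the optimal asymptotic rate.

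Two directions remain open. The first is to extend the classification to state-dependent probabilities and unrestricted continuous sampling, where rare large jumps may produce further rates. The second is to find efficient synthesis procedures for repulsive polynomial heights.
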